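# The Limits of a Chorus of Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maurer's CP-Regression builds a kernel from predictors trained separately on past tasks. We ask how far it can be improved by the choice of primer algorithm, base kernel and nonnegative weights. We study random environments of $k$ tasks in $d$ dimensions, observed through $n$ samples of size $m$, where $k\le m\le d$.

For Gaussian inputs and linear kernels, order $\sqrt{dk}$ examples per task are necessary as long as $\ln(nd)=O(m)$, and sufficient when $n$ is polynomially large.

For arbitrary kernels on $d$ points, let $k\to\infty$ and $m^2\ln d=o(dk)$. Then, for any $n$, the training error is asymptotically that of random labels, and the excess transfer risk is at least the signal strength times the training error. This trade-off is attained if also $m/k\to\infty$ and $n$ is polynomially large. In that range CP-Regression can reach the Bayes risk, but only by interpolating the noise. For $m^2\ge dk$, under size conditions on $k$ and $n$, its best stability bound exceeds the Bayes risk by order $(dk/m^2)^{2/3}$.

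## 1 Introduction

A simple way to profit from experience is to keep the hypotheses learned on earlier tasks and use them as features for the next one. This is Edelman's *chorus of prototypes* [9]. Maurer [12] turned it into a meta-algorithm, CP-Regression, and bounded its transfer risk by algorithmic stability. He identified the selection of its parameters and of its primer algorithm as a major weakness, and suggested trying nonlinear kernels. We determine what these choices can achieve in two models of a shared representation.

**Transfer risk bounds.** An environment $\mathcal E$ is a distribution of learning tasks [2]. A meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of $m$ examples from each of $n$ tasks drawn independently from $\mathcal E$. The transfer risk $\mathbf R(A,\mathcal E)$ is the expected risk of the algorithm $A$ when it is trained with $m$ examples of a new task. Theorems 1, 5 and 6 of [12] are obtained by bounding the two terms on the right of

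$$\mathbf R(A,\mathcal E)\le E_{D\sim\mathcal E}E_{S\sim D^m}[l_{emp}(A,S)]+\sup_D E_{S\sim D^m}[R(A(S),D)-l_{emp}(A,S)],\tag{1}$$

where $l_{emp}$ is the training error. For a uniformly $\beta$-stable algorithm [3] the second term is at most $2\beta$.

**Choruses.** We use the square loss. A positive semidefinite $d\times d$ matrix $K$ defines the kernel $K(x,x')=x^\top Kx'$ and the regularized least squares algorithm

$$A_K(S)(x)=\sum_{i=1}^mK(x,x_i)\,[(I+G)^{-1}y]_i,\qquad G_{il}=K(x_i,x_l).$$

The factor $1/(m\lambda)$, with $\lambda$ the regularization parameter, is absorbed into $K$.

A *primer* is any measurable map $P$ from samples to positive semidefinite matrices. Given also a base kernel $K_0$, a *chorus* is any member of

$$\mathcal K(\mathbf S)=\Big\{\omega_0K_0+\sum_{r=1}^n\omega_rP(S_r):\ \omega_0,\dots,\omega_n\ge0\Big\}.$$

CP-Regression is the case $P(S)=A_0(S)A_0(S)^\top$ with $\omega_1=\dots=\omega_n$, where $A_0$ is the primer algorithm. Our lower bounds hold for all choruses simultaneously, so the weights may even be chosen with knowledge of $\mathcal E$. Only $P$ and $K_0$ are fixed before $\mathcal E$ is drawn.

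Our upper bounds use CP-Regression itself, with $\omega_0=0$. The primer algorithm is $A_c(S)=\sum_iy_ix_i$, which is the rescaled limit of strongly regularized least squares, or a diagonal rescaling of it.

**Two models.** Fix a signal strength $\rho\in(0,1)$ and put $\sigma^2=1-\rho$. The environment is uniform on $k$ random tasks.

- *Gaussian model.* Draw $w_1,\dots,w_k$ independently and uniformly from the unit sphere of $\mathbb R^d$. In task $j$, $x\sim N(0,I)$ and $y\sim N(\sqrt\rho\langle w_j,x\rangle,\sigma^2)$.
- *Finite model.* Draw $U$ uniformly from $\{-1,1\}^{k\times d}$. In task $j$, $x$ is uniform on $\{1,\dots,d\}$ and $y\in\{-1,1\}$ has mean $\sqrt\rho\,U_{jx}$. We identify $x$ with the basis vector $e_x$. Every kernel and every prototype on this input set is then covered, however nonlinear.

Unlike [12], we centre the labels, and in the first model the data are unbounded. In both models the Bayes risk is $\sigma^2$ and the zero predictor has risk 1.

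Write $\mathbf R(K)$ for the transfer risk of $A_K$, and $L(K)$ for the first term on the right of (1). Throughout, $2\le k\le m\le d$, the constants $c,C>0$ depend only on $\rho$, and

$$t=\frac{m^2}{dk}.$$

Probabilities and expectations in the theorems refer to the joint draw of $\mathcal E$ and $\mathbf S$.

**The Method.** A prototype carries about $m$ bits on the environment. We show by volume sampling that regression on $m$ examples effectively uses only about $m$ prototypes, except at inputs where it would interpolate. A chorus that does not interpolate therefore conveys about $m^2$ bits, whereas the representation takes $dk$ bits to describe.

**Results.** For Gaussian inputs this gives a threshold for the transfer risk itself.

**Theorem 1** *In the Gaussian model:*

1. *For every primer and base kernel, with probability at least $1-e^{-m}$, every chorus satisfies*
$$\mathbf R(K)\ge1-C\,\frac{m(m+\ln(nd))}{dk}.$$
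2. *If $t\ge1$ and $n\ge d^5$, then CP-Regression with $A_c$ and a suitable $\lambda$ has $\mathbf R(K)\le\sigma^2+Ct^{-1/2}$ with probability at least $1-C/d$.*

The remaining theorems concern the finite model. Let $L_0(K)$ be the expected training error on the task $D_0$ with uniform inputs and independent fair signs as labels. Put

$$\nu=\frac m{dk}\big(m+k\ln d+\min\{\ln n,\ m\ln d\}\big).$$

We have $\nu\le Ct\ln d$ for every $n$, and $\nu\le2t$ if $\ln n+k\ln d\le m$.

**Theorem 2** *In the finite model let $\epsilon=C(k^{-1/4}+\nu^{1/8})$. For every primer and base kernel, with probability at least $1-e^{-d}$, every chorus satisfies*

$$|L(K)-L_0(K)|\le\epsilon\qquad\text{and}\qquad\mathbf R(K)\ge\sigma^2+\rho L(K)-\epsilon.$$

Every hypothesis has risk at least 1 on $D_0$, so the first inequality makes the right side of (1) at least $1-\epsilon$. When $\epsilon$ is small, no refinement of the bounds on its two terms can show that a chorus is useful.

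The second inequality leaves room for useful choruses, provided they overfit. They exist, and they attain the whole line.

**Theorem 3** *In the finite model let $k/m\le p\le1$, with $pd$ an integer, and let $n\ge d^C$. There are a primer algorithm and a value of $\lambda$ for which CP-Regression satisfies*

$$E|L(K)-p|\le\frac{Cm}d,\qquad E|\mathbf R(K)-\sigma^2-\rho p|\le C\Big(\frac k{pm}+t\Big).$$

Thus for $1\ll k\ll m\ll\sqrt{dk/\ln d}$ and $n\ge d^C$, CP-Regression can approach the Bayes risk. Every chorus that does so has training error tending to zero, although the noise level is fixed.

Above the threshold, stability becomes useful. Let $\kappa(K)=\max_xK(x,x)$. Let $\tau(K)$ be the largest diagonal entry of $G(I+G)^{-1}$ over all $m$-samples.

Apart from terms that vanish as $n\to\infty$, the bound (36) of [12] is $L+4/(m\lambda)$. This is at least $L+4\kappa$. Lemma 5 shows that $L+4\kappa$ is still a valid bound whenever it is at most 1. It also shows that both $L+4\kappa$ and $L+2\beta$ are at least $L+4\tau$.

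**Theorem 4** *In the finite model let $t\ge1$.*

1. *Suppose $k\ge C$ and $\ln n+k\ln d\le m$. For every primer and base kernel, with probability at least $1-e^{-d}$, every chorus satisfies*
$$L(K)+4\tau(K)\ge\sigma^2+c\,t^{-2/3}.$$
2. *If $n\ge d^C$, then CP-Regression with $A_c$ and a suitable $\lambda$ satisfies*
$$E[L(K)+4\kappa(K)]\le\sigma^2+C\,t^{-2/3}.$$

**Outline of the Paper.** Section 2 collects notation and identities, and section 3 gives the sampling lemma. Section 4 treats the Gaussian model. Sections 5 and 6 contain the lower bounds and the constructions for the finite model. Section 7 compares the results with other work.

## 2 Definitions and Notation

**Dictionaries.** A positive semidefinite $d\times d$ matrix is the sum of the outer products of the $d$ columns of its square root. Applying this to $K_0$ and the $P(S_r)$ gives a *dictionary* $h_1,\dots,h_N$ such that every chorus has the form

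$$K=\sum_{i=1}^N\omega_ih_ih_i^\top,\qquad\omega_i\ge0.\tag{2}$$

A feature map for this kernel is $\phi(x)=(\sqrt{\omega_i}\langle h_i,x\rangle)_{i\le N}$.

**Regularized least squares.** Let $\phi$ be any feature map for $K$. We keep $K$ fixed when the sample size $\ell$ changes. Let $X$ and $\Phi$ have rows $x_i^\top$ and $\phi(x_i)^\top$, and put

$$G=\Phi\Phi^\top,\quad M=(I+G)^{-1},\quad Q=(I+\Phi^\top\Phi)^{-1},\quad\theta(x)=\frac1{1+\phi(x)^\top Q\phi(x)}.$$

Training with labels $y$ gives $f=\langle a,\phi(\cdot)\rangle$, where $a=\Phi^\top My=Q\Phi^\top y$. The vector of residuals is $My$, and

$$\|a\|^2\le y^\top My=\min_{a'}\big(\|y-\Phi a'\|^2+\|a'\|^2\big).\tag{3}$$

Neither $y^\top My$ nor $\theta(x)$ decreases when an example is added.

If a superscript $+$ marks the addition of $(x,y')$, block inversion gives

$$M^+_{\ell+1,\ell+1}=\theta(x),\qquad(M^+y^+)_{\ell+1}=\theta(x)(y'-f(x)),\qquad a^+=a+(M^+y^+)_{\ell+1}Q\phi(x).\tag{4}$$

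So $\theta(x)$ is close to zero when an example at $x$ would be interpolated.

**Training errors in the finite model.** Let $U_x$ be column $x$ of $U$. Given the inputs, put $u_j=(U_{jx_i})_{i\le\ell}$. In task $j$ the label vector has conditional mean $\sqrt\rho\,u_j$ and covariance $\sigma^2I$. Taking $\ell=m$ and averaging over the inputs and $j$, we get

$$L=\sigma^2L_0+\rho q,\qquad L_0=\tfrac1mE\operatorname{tr}M^2,\qquad q:=\tfrac1mE\|Mu_j\|^2.\tag{5}$$

**Stability.** An algorithm is uniformly $\beta$-stable if deleting one example from an $m$-sample changes its loss at any data point by at most $\beta$. The last part of the next lemma is a standard leave-one-out argument, as in [20].

**Lemma 5** *In the finite model $\tau\le\kappa$, and $4\tau\le2\beta$ if $A_K$ is uniformly $\beta$-stable. Moreover $\mathbf R\le(1+2\kappa)^2L$, so $\mathbf R\le L+4\kappa$ whenever $L+4\kappa\le1$.*

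**Proof.** The first claim follows from $I-M\preceq G$.

Flipping $y_i$ changes $f(x_i)$ by $2(1-M_{ii})$, and changes each loss by at most $2\beta$. Since $(f+1)^2-(f-1)^2=4f$, we get $8(1-M_{ii})\le4\beta$.

Now take $m-1$ examples and two more, $(x,y)$ and $(x',y')$. Let $e$ be the residual of the first of these when it alone is added, and define $e'$ likewise for the second. Both have mean square $L$. By (4), the predictor trained with $(x',y')$ has error

$$e/\theta(x)-e'\,\phi(x)^\top Q\phi(x')$$

at $(x,y)$. Hence $\sqrt{\mathbf R}\le(1+\kappa)\sqrt L+\kappa\sqrt L$. Finally, $L+4\kappa\le1$ implies $(1+\kappa)L\le1$. ■

## 3 Selecting Few Prototypes

The following identity is known from volume sampling and determinantal processes; see [7], [8]. We include its short proof.

**Lemma 6** *Let $V$ have columns $v_1,\dots,v_N$ in a Euclidean space, let $\Sigma=V^\top V$ and let $\eta>0$. There is a random set $J$, indexing linearly independent columns, such that the projection $\Pi_J$ onto their span satisfies*

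$$E\,\Pi_J=VV^\top(VV^\top+\eta I)^{-1}.$$

*Consequently, for every vector $a$ and every matrix $0\preceq Q'\preceq I$,*

$$E\|(I-\Pi_J)Va\|^2\le\eta\|a\|^2,\qquad E|J|\le\operatorname{tr}(I-Q')+\eta^{-1}\operatorname{tr}(Q'\Sigma).$$

**Proof.** By scaling assume $\eta=1$. Give $J$ the probability $\det\Sigma_{JJ}/\det(I+\Sigma)$.

For any vector $w$, the product $\det\Sigma_{JJ}\,\|(I-\Pi_J)w\|^2$ is the Gram determinant of $w$ and the columns in $J$. The sum of these determinants over $J$ is

$$\det(I+VV^\top+ww^\top)-\det(I+VV^\top)=\det(I+\Sigma)\;w^\top(I+VV^\top)^{-1}w.$$

This proves the identity. Taking $w=Va$ gives the first inequality.

Taking traces gives $E|J|=\operatorname{tr}T$, where $T=\Sigma(I+\Sigma)^{-1}$. Write $\operatorname{tr}T=\operatorname{tr}T(I-Q')+\operatorname{tr}TQ'$, and use $T\preceq I$ in the first term and $T\preceq\Sigma$ in the second. ■

## 4 Gaussian Inputs

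### 4.1 The Lower Bound

In task $j$ the weight vector returned by $A_K$ has mean $\sqrt\rho\,Bw_j$, where

$$B=E\big[KX^\top(I+XKX^\top)^{-1}X\big].$$

Expanding the risk and dropping the squared norm of the weight vector gives

$$\mathbf R(K)\ge1-\frac{2\rho}k\sum_jw_j^\top Bw_j.\tag{6}$$

In this section $N=d(n+1)$, and $\Pi_J$ projects onto the span of $\{h_i:i\in J\}$.

**Lemma 7** *For every $K$ of the form (2) there is a random set $J$ with $E|J|\le2m+3$ and $B\preceq E\,\Pi_J$.*

**Proof.** Work in an eigenbasis of $K$, with eigenvalues $\gamma_i$. The columns $z_i$ of $X$ are independent standard Gaussian vectors in $\mathbb R^m$. The symmetries $z_i\mapsto-z_i$ show that $B$ is diagonal. The Sherman–Morrison formula gives

$$B_{ii}=E\frac{\gamma_is_i}{1+\gamma_is_i},\qquad s_i=z_i^\top\Big(I+\sum_{r\ne i}\gamma_rz_rz_r^\top\Big)^{-1}z_i.$$

If $K$ has rank at most $2m+3$, choose $J$ to index a basis of its range.

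Otherwise choose $\eta$ so that the numbers $b_r=\gamma_r/(\gamma_r+\eta)$ sum to $2m+3$. Then $\gamma_r\ge\eta b_r$. The vector $(b_r)_{r\ne i}$ has entries in $[0,1]$ and sum at least $2m+2$. It therefore dominates a convex combination of zero-one vectors with exactly $2m+2$ ones.

The trace of the inverse is convex and decreasing on positive definite matrices. For an $m\times m$ Wishart matrix with $2m+2$ degrees of freedom its expectation is $m/(m+1)$. Hence $Es_i\le1/\eta$, and Jensen's inequality gives $B_{ii}\le b_i$.

Thus $B\preceq K(K+\eta I)^{-1}$. Apply Lemma 6 with $v_i=\sqrt{\omega_i}h_i$. ■

**Lemma 8** *With probability at least $1-e^{-m}$, every set $J$ satisfies*

$$\frac1k\sum_j\|\Pi_Jw_j\|^2\le C\,\frac{|J|(m+\ln N)}{dk}.$$

**Proof.** Fix $J$ of size $s\ge1$, and put $Z=(d/8)\sum_j\|\Pi_Jw_j\|^2$. The projection $\Pi_J$ depends on at most $s$ past samples.

Let $E'$ denote expectation after the labels of these samples are replaced by independent standard Cauchy variables. Under this law $\Pi_J$ is independent of the $w_j$. For a fixed projection of rank at most $s$, polar decomposition of a Gaussian vector shows that the moments of $d\|\Pi_Jw_j\|^2$ are at most those of $\chi^2_s$. Hence $E'e^{2Z}\le2^{sk/2}$.

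Let $\Psi$ be the density of the true law with respect to the modified one. Each replaced label contributes a factor of at most $\pi(1+y^2)/(\sigma\sqrt{2\pi})$. Given the tasks, the true examples are independent and $Ey^2=1$. Therefore

$$E'\Psi^2=E\Psi\le(\sqrt{2\pi}/\sigma)^{sm}.$$

The Cauchy–Schwarz inequality and $k\le m$ give $Ee^Z\le e^{Csm}$. So $Z$ exceeds $s(Cm+\ln N+m+1)$ with probability at most $N^{-s}e^{-s(m+1)}$. Sum over $J$ and $s$. ■

Part 1 of Theorem 1 follows from (6) and these two lemmas.

### 4.2 The Upper Bound

**Proof of Theorem 1, part 2.** Fix the environment and put

$$\Omega=\frac1k\sum_jw_jw_j^\top,\qquad H=\frac1{nm}\sum_rA_c(S_r)A_c(S_r)^\top.$$

Gaussian moments give $\bar H:=EH=I+\rho(m+1)\Omega$ and $E\|H-\bar H\|_F^2\le Cd^4/n$. So $\bar H/2\preceq H\preceq3\bar H/2$ with probability at least $1-C/d$.

Take $K=bH/d$ with $b=t^{-1/2}$. Since $\Omega$ has trace 1 and rank at most $k$, on this event

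$$\operatorname{tr}K\le4b,\qquad\operatorname{tr}(\Omega K^{-1})\le\frac{2dk}{\rho bm}.\tag{7}$$

We bound the risk by exchangeability, in the manner of [15]. Use $\phi=K^{1/2}x$ and $a_j=K^{-1/2}w_j$. The excess risk in task $j$ is

$$\rho\,E\langle\phi,Qa_j\rangle^2+\sigma^2E\operatorname{tr}(KQ\Phi^\top\Phi Q).$$

The second term is at most $\operatorname{tr}K/4$.

By (4), $\theta(x)\langle\phi,Qa_j\rangle$ is a training residual for $m+1$ noiseless examples. Its mean square is $E\|M^+\Phi^+a_j\|^2/(m+1)$, which is at most $\|a_j\|^2/(4m)$.

For fixed $z$ we have $E[\langle\phi,z\rangle^2\|\phi\|^2]\le3\operatorname{tr}K\cdot E\langle\phi,z\rangle^2$. Also $\theta\ge(1+\|\phi\|^2)^{-1}$. Jensen's inequality, for the measure weighted by $\langle\phi,z\rangle^2$, therefore gives

$$E_x[\theta^2\langle\phi,z\rangle^2]\ge(1+3\operatorname{tr}K)^{-2}E_x\langle\phi,z\rangle^2.$$

Take $z=Qa_j$, average over $j$ and use (7):

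$$\mathbf R(K)-\sigma^2\le(1+3\operatorname{tr}K)^2\,\frac{\operatorname{tr}(\Omega K^{-1})}{4m}+\frac{\operatorname{tr}K}4\le C\Big(\frac1{bt}+b\Big).$$

This is at most $Ct^{-1/2}$. ■

## 5 Lower Bounds for Arbitrary Kernels

We turn to the finite model. Condition on the inputs of the meta-sample, which are independent of $U$. Enlarge the dictionary by running the primer on all $2^m$ labellings of each distinct input sequence. The dictionary is now independent of $U$, every chorus still has the form (2), and

$$N\le d\,(1+2^m\min\{n,d^m\}).$$

Put $\Lambda=\ln N+k\ln(dk)$. Then $m\Lambda/(dk)\le C\nu$.

### 5.1 What Few Prototypes Can Represent

For $k\times d$ matrices we use the inner product $\langle F,F'\rangle=(dk)^{-1}\sum_{j,x}F_{jx}F'_{jx}$, so that $\|U\|=1$. The next lemma allows an arbitrary multiplier at each input. This is needed because the set of inputs at which a chorus interpolates may itself depend on $U$.

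**Lemma 9** *With probability at least $1-e^{-d}$ the following holds. For every set $J$, all $g_1,\dots,g_k\in\operatorname{span}\{h_i:i\in J\}$ and every $\vartheta\in\mathbb R^d$, the matrix $F_{jx}=\vartheta(x)g_j(x)$ satisfies*

$$\langle U,F\rangle^2\le200\Big(\frac1k+\frac{|J|\Lambda}{dk}\Big)\|F\|^2.$$

**Proof.** For nonzero $z\in\mathbb R^k$, let $\tilde z$ be $z$ divided by its first coordinate of largest modulus. Round the entries of $\tilde z$ down to multiples of $1/k$ to get $z^\circ$. Put $\hat z=z^\circ/\|z^\circ\|$, and put $\hat0=0$.

We have $\|\tilde z-z^\circ\|_1\le1\le\|\tilde z\|$, and so $\|z^\circ\|\le2\|\tilde z\|$. Hence every sign vector $u$ satisfies

$$|\langle u,z\rangle|\le(2|\langle u,\hat z\rangle|+1)\|z\|.$$

Apply this to $z_x=(g_1(x),\dots,g_k(x))$ and use the Cauchy–Schwarz inequality over $x$:

$$\langle U,F\rangle^2\le\frac{8Z+2d}{dk}\|F\|^2,\qquad Z=\sum_x\langle U_x,\hat z_x\rangle^2.\tag{8}$$

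We now count the possible arrays $(\hat z_x)_x$. For fixed $J$ of size $s\ge1$, the array is determined by the signs of

$$g_j(x)-(l/k)g_{j'}(x),\qquad l=-k,\dots,k.$$

These are $W=dk^2(2k+1)$ linear forms in the $sk$ coefficients of the $g_j$. By the usual count of faces in a hyperplane arrangement, the number of their sign patterns is at most

$$\sum_{i\le sk}2^i\binom Wi\le(2W+1)^{sk}\le(dk)^{5sk}.$$

Sets of size $s$ thus give at most $e^{5s\Lambda}$ arrays, and this collection does not depend on $U$.

For a fixed array the variables $\langle U_x,\hat z_x\rangle$ are independent and subgaussian with parameter 1. So $Ee^{Z/4}\le2^{d/2}$, and

$$\Pr\{Z>6d+24s\Lambda\}\le e^{-d-6s\Lambda}.$$

Take a union bound over the arrays and over $s$, and substitute in (8). ■

For the rest of this section fix $U$ in the event of Lemma 9.

### 5.2 Correlation Where the Chorus Does Not Interpolate

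Draw $\ell$ inputs, and let $f_j$ be the predictor trained on the noiseless labels $u_j$. Define

$$\chi_\ell(K)=E\big[\theta(x)\,U_{jx}\,f_j(x)\big].$$

The expectation is over the inputs, a fresh $x$ and a uniform $j$. By (4) and exchangeability,

$$\chi_{m-1}(K)=\tfrac1mE\big[\operatorname{tr}M-u_j^\top Mu_j\big],\tag{9}$$

where the right side refers to $m$ inputs.

**Proposition 10** *Let $K$ have the form (2), let $\eta>0$, and let $0\preceq Q'\preceq I$, where $Q'$ may depend on the $\ell$ inputs. Put*

$$s=E\big[\operatorname{tr}(I-Q')+\eta^{-1}\theta(x)^2\phi(x)^\top Q'\phi(x)\big].$$

*Then*

$$|\chi_\ell(K)|\le C\Big(\frac1k+\frac{s\Lambda}{dk}\Big)^{1/2}+\big(\eta\,E\,u_j^\top Mu_j\big)^{1/2}.$$

**Proof.** Put $F_{jx}=\theta(x)f_j(x)$, so that $\chi_\ell=E\langle U,F\rangle$. By (4) and exchangeability,

$$E\,\theta(x)^2(U_{jx}-f_j(x))^2=\frac{E\|M^+u_j^+\|^2}{\ell+1}\le1.$$

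Therefore $E\|F\|^2\le4$.

Fix the inputs. Apply Lemma 6 to the functions $v_i=\theta\phi_i$, with the inner product of the uniform distribution on $\{1,\dots,d\}$. Here $\Sigma=E_x[\theta^2\phi\phi^\top]$. Row $j$ of $F$ equals $Va_j$, where $\|a_j\|^2\le u_j^\top Mu_j$ by (3).

Let $F^J$ result from projecting every row of $F$ with the same $\Pi_J$. Then $\|F^J\|\le\|F\|$. After averaging over $J$ and the inputs,

$$E|J|\le s,\qquad E\|F-F^J\|^2\le\eta\,E\,u_j^\top Mu_j.$$

Lemma 9 applies to $F^J$, so

$$|\langle U,F\rangle|\le\sqrt{200}\Big(\frac1k+\frac{|J|\Lambda}{dk}\Big)^{1/2}\|F\|+\|F-F^J\|.$$

Take expectations and use the Cauchy–Schwarz inequality. ■

### 5.3 Below the Threshold

**Proof of Theorem 2.** We may assume $\nu\le1$, since otherwise both claims are trivial.

In Proposition 10 take $\ell\in\{m-1,m\}$, $Q'=Q$ and $\eta=\sqrt\nu/m$. We have

$$\operatorname{tr}(I-Q)\le m,\qquad\theta^2\phi^\top Q\phi=\theta(1-\theta)\le1,\qquad u_j^\top Mu_j\le m.$$

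It follows that every $K$ of the form (2) satisfies

$$|\chi_{m-1}(K)|,\ |\chi_m(K)|\le\delta:=C(k^{-1/2}+\nu^{1/4}).\tag{10}$$

To compare the training errors we must pass from $M$ to $M^2$. For a bounded function $\psi$ on $[0,\infty)$, and $m$ inputs, put

$$\mathcal D(\psi)=\tfrac1mE\big[\operatorname{tr}\psi(G)-u_j^\top\psi(G)u_j\big].$$

This functional is linear, and $|\mathcal D(\psi)|\le2\sup|\psi|$.

Let $\psi_z(g)=z/(z+g)$. Since $K/z$ also has the form (2), equations (9) and (10) give $|\mathcal D(\psi_z)|\le\delta$ for all $z>0$. For $b>0$,

$$\Big|\psi_1^2-\psi_1+\frac{\psi_{1+b}-\psi_1}b\Big|(g)=\frac{bg}{(1+g)^2(1+b+g)}\le b.$$

Taking $b=\sqrt\delta$, we obtain

$$|L_0-q|=|\mathcal D(\psi_1^2)|\le\delta+4\sqrt\delta\le C\sqrt\delta.$$

By (5), $L-L_0=\rho(q-L_0)$. This proves the first claim.

For the second claim take $\ell=m$. Averaging the predictor over the label noise gives $\sqrt\rho\,f_j$, and can only decrease the risk. Since $0<\theta\le1$,

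$$\mathbf R-\sigma^2\ge\rho\,E(U_{jx}-f_j(x))^2\ge\rho\,E\big[\theta(x)(1-2U_{jx}f_j(x))\big]\ge\rho\,(E\theta-2\delta).$$

The mean of $\theta$ for $m$ inputs is at least its mean for $m-1$ inputs. By (4) the latter equals $\frac1mE\operatorname{tr}M$, which is at least $L_0$. Now use the first claim. ■

### 5.4 Above the Threshold

**Proof of Theorem 4, part 1.** The assumptions give $\Lambda\le Cm$. For $m$ inputs we have $\frac1m\operatorname{tr}M\ge1-\tau$, so $L_0\ge1-2\tau$. By (5),

$$L+4\tau-\sigma^2\ge\rho q+2\tau.\tag{11}$$

We may therefore assume $\tau\le1/4$ and $q\le1/16$. Note that $q>0$ because $M$ is invertible.

The Cauchy–Schwarz inequality gives $E\,u_j^\top Mu_j\le m\sqrt q$ for $m$ inputs. By (3) the same bound holds for $m-1$ inputs. From (9),

$$\chi_{m-1}\ge1-\tau-\sqrt q\ge\tfrac12.$$

Let $Q'$ be the matrix $Q$ belonging to $m-1$ copies of a single input. Then $I-Q'$ has rank at most one, so $\operatorname{tr}(I-Q')\le1$. Adding any $x$ to this sample and using (4) gives

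$$\phi(x)^\top Q'\phi(x)\le\frac{\tau}{1-\tau}\le2\tau.$$

Apply Proposition 10 with $\ell=m-1$, this $Q'$ and $\eta=1/(64m\sqrt q)$. Then $s\le1+128m\tau\sqrt q$. Since $\Lambda\le Cm\le Cd$,

$$\tfrac12\le C\big(k^{-1}+t\,\tau\sqrt q\big)^{1/2}+\tfrac18.$$

For $k$ large enough this forces $\tau\sqrt q\ge c/t$. Hence $\max\{\tau,q\}\ge c\,t^{-2/3}$, and (11) completes the proof. ■

## 6 Choruses That Attain the Bounds

### 6.1 The Mean Kernel

In the finite model put

$$H=\frac d{nm}\sum_rA_c(S_r)A_c(S_r)^\top,\qquad\Gamma=\frac{U^\top U}k,\qquad\zeta=\frac{\rho(m-1)}d.$$

For fixed $U$, separating equal from unequal example indices gives

$$\bar H:=EH=I+\zeta\Gamma.$$

Since $\|A_c(S)\|\le m$, we also have $E\|H-\bar H\|_F^2\le d^4/n$.

If $f$ and $f'$ are trained on the same sample with kernels $K$ and $K'$, the formula $f=KX^\top My$ and the resolvent identity give

$$\|f-f'\|_\infty\le m(1+m\|K'\|)\,\|K-K'\|,\qquad\|f'\|_\infty\le m\|K'\|.$$

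The kernels below are obtained from $H$ by scalar and diagonal factors bounded by a fixed power of $d$. For $n\ge d^C$, replacing $H$ by $\bar H$ therefore changes each of $L$, $\mathbf R$ and $\kappa$ by at most $C/d$ in mean absolute value. This is within the error terms of both theorems, so we work with $\bar H$. Expectations now include the draw of $U$.

### 6.2 An Interpolating Chorus

The matrix $\bar H$ contains the correct correlations $\Gamma$, attenuated by $\zeta$. We shrink the prototypes on a fixed set of inputs and enlarge the whole kernel. Labels on that set then have full influence on the predictions elsewhere. The price is a very large diagonal elsewhere, which causes interpolation.

**Proof of Theorem 3.** Let $\mathcal X_0=\{1,\dots,pd\}$, and let $\mathcal X_1$ be its complement. Subscripts 0 and 1 denote the corresponding blocks. Let $Y$ be diagonal, with entries $\alpha$ on $\mathcal X_0$ and 1 on $\mathcal X_1$.

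Use the primer algorithm $YA_c$. Choose $\lambda$ so that the mean kernel is

$$K=\frac b{\alpha\zeta}\,Y\bar HY,\qquad b=\frac k{pm}\in[1/d,1].$$

Its blocks are

$$K_{00}=\frac{b\alpha}\zeta\bar H_{00},\qquad K_{01}=b\Gamma_{01},\qquad K_{11}=\frac b{\alpha\zeta}\bar H_{11}.$$

*The predictor for small $\alpha$.* Fix a sample. Let $T$ be the set of its inputs in $\mathcal X_1$, and let $\bar y(x)$ be the mean label at $x\in T$. Write $O^*(\alpha)$ for a quantity bounded by $\alpha d^C$, uniformly in $U$ and the sample.

The predictor is $f=Kr$, where

$$r(x)=\sum_{i:x_i=x}(y_i-f(x)).$$

Since $\|My\|\le\sqrt m$, we have $\|r\|\le m$, and $|f|\le1+\sqrt m$ on $T$. Now

$$f_T=b\Gamma_{T0}r_0+\frac b{\alpha\zeta}\bar H_{TT}r_T\tag{12}$$

and $\bar H_{TT}\succeq I$, so $r_T=O^*(\alpha)$. It follows in turn that

$$f_T=\bar y+O^*(\alpha),\qquad f_0=O^*(\alpha),\qquad r_0=A_c(S)_0+O^*(\alpha).$$

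Define

$$v=\frac1{pm}\sum_{i:x_i\in\mathcal X_0}y_iU_{x_i},\qquad g(x)=\langle v,U_x\rangle,\qquad z=\bar H_{TT}^{-1}(\bar y-g_T).$$

On $\mathcal X_1$ we have $g=b\Gamma_{10}A_c(S)_0$. Solving (12) for $r_T$ gives $f=f^*+O^*(\alpha)$, where

$$f^*(x)=\begin{cases}0&x\in\mathcal X_0,\\ \bar y(x)&x\in T,\\ g(x)+\zeta\Gamma_{xT}z&x\in\mathcal X_1\setminus T.\end{cases}$$

The function $f^*$ is bounded by a power of $d$. Take $\alpha=d^{-C}$ with $C$ large enough that replacing $f$ by $f^*$ changes all losses by at most $1/d$.

*Training error.* Each example in $\mathcal X_0$ costs 1. The total cost in $\mathcal X_1$ is at most the number of examples whose input is repeated. For every $U$, the expected training error of $f^*$ therefore lies in $[p,\,p+m/d]$.

*Risk.* The set $\mathcal X_0$ contributes exactly $\rho p$ to the excess risk. It remains to bound the mean of the nonnegative contribution from $\mathcal X_1$.

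Fix the task $j$. Coordinate $j$ of $v$ has mean $\sqrt\rho$ and variance at most $1/(pm)$. The other rows of $U$ are independent of the labels. So each other coordinate has mean square at most

$$(pm)^{-2}(pm+pm^2/d)\le\frac2{pm}.$$

Thus $E\|v-\sqrt\rho\,e_j\|^2\le2b$ and $E\|v\|^2\le6$.

The columns of $U$ in $\mathcal X_1$ are jointly independent of $v$ and the inputs. Hence

$$E(g(x)-\sqrt\rho\,U_{jx})^2\le2b\quad(x\in\mathcal X_1),\qquad E\|\bar y-g_T\|^2\le14m.$$

Given the inputs, a column $U_x$ with $x\in\mathcal X_1\setminus T$ is independent of $z$ and of the columns in $T$. Averaging over this column,

$$E_{U_x}(\zeta\Gamma_{xT}z)^2=\frac{\zeta^2}kz^\top\Gamma_{TT}z\le\frac\zeta{4k}\|\bar y-g_T\|^2.$$

Consequently

$$\frac1dE\sum_{x\in\mathcal X_1}(f^*(x)-g(x))^2\le14m\Big(\frac1d+\frac\zeta{4k}\Big)\le Ct.$$

The contribution from $\mathcal X_1$ therefore has mean at most $C(b+t)$. ■

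### 6.3 A Chorus with Small Diagonal

**Proof of Theorem 4, part 2.** Take $K=b\bar H$ with $b=t^{-2/3}$. Then $\kappa(K)\le2b$. By (5) it suffices to show $Eq\le Ct^{-2/3}$.

Let $\Delta=XX^\top$, whose entries indicate coinciding inputs. Counting coincidences and using $m\le d$ gives

$$E\operatorname{tr}\Delta^2\le2m,\qquad E\operatorname{tr}\Delta^3\le5m.$$

Given the inputs, the $u_j$ are independent, with $E\,u_ju_j^\top=\Delta$. Also

$$G=b\Delta+\frac{b\zeta}k\sum_{j'}u_{j'}u_{j'}^\top.$$

Since $\|u_j\|^2=m$, this gives

$$u_j=\frac k{mb\zeta}(G-b\Delta)u_j-e,\qquad e=\frac1m\sum_{j'\ne j}\langle u_{j'},u_j\rangle u_{j'}.\tag{13}$$

We have $E\|\Delta u_j\|^2=E\operatorname{tr}\Delta^3\le5m$, and

$$E\|e\|^2\le m^{-2}\big(km\,E\operatorname{tr}\Delta^2+k^2E\operatorname{tr}\Delta^3\big)\le7k.$$

Apply $M$ to (13) and use $\|M\|\le1$ and $\|MG\|\le1$:

$$\sqrt{Eq}\le\frac{(1+\sqrt5)k}{mb\zeta}+\sqrt{\frac{7k}m}\le C\Big(\frac1{bt}+\frac1{\sqrt t}\Big).$$

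The right side is at most $Ct^{-1/3}$. ■

The same computation for $K=(k/m)^{2/3}\,\Gamma$ gives

$$E[L+4\kappa]\le\sigma^2+C(k/m)^{2/3}.$$

The matrix $\Gamma$ is consistently estimated by the positive part of $(H-I)/\zeta$. So the prototypes do contain the representation, and the obstacle is the rule that their contributions are only added. In the stability bound this rule replaces the shared dimension $k$ by $kd/m$.

## 7 Comparison to Other Results

**Stability bounds.** The concentration terms in [12] can be sharpened by later results such as [4]. Such improvements leave (1) unchanged, so Theorems 2 and 4 apply to them. Bounds based on held-out examples, such as Theorem 4 of [12] and those of [5], are not subject to the first inequality of Theorem 2. Our lower bounds on the risk itself apply to every analysis.

**Representation learning.** Other meta-algorithms need only about $k$ examples of a new task when given enough past tasks [13], [18]. The method of [14] also starts from separately trained predictors. It multiplies independent estimates and extracts a subspace, so it is not a chorus.

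Dimension lower bounds such as [10] concern a kernel fixed in advance. Here the kernel is learned, and it may have many more free weights than the environment has parameters. We know of no earlier lower bound that covers all primers. Our union bounds over small sets of prototypes use the idea of sample compression [11].

**Training error and interpolation.** Saunshi, Gupta and Hu [17] show that some near-minimizers of the average training error are bad representations. Theorem 2 concerns every chorus, including those with nearly optimal risk. Its comparison with random labels goes back to [19]. Failures of generalization bounds for least-norm interpolation are proved in [1].

The closest result on the necessity of interpolation is that of Cheng, Duchi and Kuditipudi [6]. It concerns a single linear task with dimension proportional to the sample size, and shows that optimal estimators must fit far below a small noise level. For Gaussian prior and noise it covers all square-integrable estimators. Our result is restricted to choruses. Within that class the training error must vanish at every fixed noise level, the Bayes risk is attained, and the trade-off is exactly linear.

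That overparameterized regression can retain an attenuated signal is a theme of [16]. Section 6.2 undoes such an attenuation through the primer alone.

## 8 Conclusion

In both models, order $\sqrt{dk}$ examples per task mark a limit of CP-Regression that tuning cannot remove. For Gaussian inputs it limits the transfer risk. For arbitrary kernels on a finite set and large $k$, it limits what the training error can certify, and the risk can be reduced below that sample size only by overfitting. These statements hold in the ranges of $n$ given in the theorems. Two problems remain:

1. With an unlimited number of past tasks, Theorem 2 loses a factor $\sqrt{\ln d}$ in $m$. Can this factor be removed when the prototypes have equal weights?
2. Is there a corresponding trade-off when the prototypes are combined by the lasso, or with a loss other than the square loss?
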